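# Sharp bounds on the order of local convergence of randomized subspace Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuji, Poirion and Takeda showed that their randomized subspace regularized Newton method, run with small subspaces, converges only linearly near a non-degenerate minimizer. We ask how fast any method can converge if each iteration reveals $f:\mathbb R^n\to\mathbb R$ only on an $s$-dimensional affine subspace through the iterate, while memory and steps are unrestricted. We consider strongly convex functions with Lipschitz Hessian and independent Gaussian subspaces. For $(2n-1)/3\le s<n$, the best R-order is exactly $1.3247\ldots$, the real root of $t^3=t+1$. For $n/2\le s\le 2n/3-1$, it is exactly $1.2720\ldots$, the square root of the golden ratio. When $s$ and $n/s$ both tend to infinity, it is $1+(1+o(1))(s/n)^2\log(n/s)$, and this formula remains valid if the method may choose its subspaces adaptively. One locally convergent method attains all three rates. It uses only sketched gradients and Hessians, but stores an $n\times n$ matrix. The impossibility results hold even if the whole restriction of $f$ to each subspace is revealed.

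## 1. Introduction

Second-order methods are valued for their fast local convergence, and their random subspace variants are meant for problems where full derivatives are too expensive. We study how much of the local speed can survive the restriction to subspaces. The problem is

$$\min_{x\in\mathbb R^n} f(x),$$

near a local minimizer $\bar x$ where the Hessian is positive definite and Lipschitz continuous.

The randomized subspace Newton method [14] draws a matrix $P_k\in\mathbb R^{s\times n}$ with $s<n$ and takes a Newton step for

$$u\mapsto f(x_k+P_k^\top u). \tag{1.1}$$

Fuji, Poirion and Takeda [13] extended it to non-convex functions. Their method, RS-RNM, uses Gaussian matrices and the update

$$x_{k+1}=x_k-t_kP_k^\top\big(P_k\nabla^2f(x_k)P_k^\top+\eta_kI_s\big)^{-1}P_k\nabla f(x_k).$$

They prove local linear convergence. If $f$ is locally strongly convex and $s/n$ is below an absolute constant, they also prove that $\|x_{k+1}-\bar x\|\ge c\|x_k-\bar x\|$ with high probability. They conclude that, in general, random subspaces allow nothing better than a linear rate.

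That argument concerns a step which stays in the current subspace. It leaves open what the observations (1.1) allow when they are remembered and combined. We show that they allow super-linear convergence for every $s\ge1$, and we determine the best R-order in three regimes.

| Subspace dimension | Subspaces | Best R-order |
|---|---|---|
| $(2n-1)/3\le s<n$ | Gaussian | $1.3247\ldots$, root of $t^3=t+1$ |
| $n/2\le s\le 2n/3-1$ | Gaussian | $1.2720\ldots$, root of $t^4=t^2+1$ |
| $s\to\infty$ and $n/s\to\infty$ | Gaussian or adaptively chosen | $1+(1+o(1))(s/n)^2\log(n/s)$ |

These are worst-case orders over strongly convex functions with Lipschitz Hessian, for methods that learn about $f$ only through (1.1); see Corollaries 5.3 and 5.8. By the first row, leaving out a single random direction reduces Newton's order 2 to $1.3247\ldots$, however large $n$ is. By the last row, Gaussian subspaces are asymptotically as good as any others in that regime.

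The last row has a simple interpretation. It takes about $(n/s)^2$ iterations to learn a Hessian and about $n/s$ to learn a gradient. During the time needed to renew the Hessian, the number of correct digits can therefore be multiplied by about $n/s$. The main difficulty is to prove that no adaptive choice of subspaces does substantially better.

Section 2 reviews earlier work and fixes the model. Section 3 describes the method, and Section 4 proves its rate. Section 5 contains the impossibility results, and Section 6 lists what remains open.

## 2. Preliminaries

**Notation.** Throughout, $1\le s<n$ and $N=n+1$. We write

$$g_k=\nabla f(x_k),\quad H_k=\nabla^2f(x_k),\quad e_k=\|x_k-\bar x\|,\quad S_k=\operatorname{Range}(P_k^\top),\quad F_k=x_k+S_k,$$

and call affine subspaces *flats*. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $B(x,r)$ is a closed ball. The space $\mathbb S^N$ of symmetric matrices carries the Frobenius inner product. With $\hat x=(x,1)$, we identify $Q\in\mathbb S^N$ with the quadratic polynomial $Q[x]=\frac12\hat x^\top Q\hat x$. For a flat $F$, let $\hat F=\operatorname{span}\{\hat x:x\in F\}$.

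For non-negative random sequences, $X_k\lesssim Y_k$ means that almost surely there is a finite $\Gamma$ with $X_k\le\Gamma^{k+1}Y_k$ for all $k$ under consideration.

### 2.1. Related work

Local linear rates for subspace Newton methods are proved in [9, 13, 15], and obstructions to super-linear convergence of particular methods in [13, 16]. The known faster local rates use rank deficiency: super-linear convergence in [13] and quadratic convergence in [17] require $s$ to be at least the rank. Global rates for low-rank functions are studied in [6]. We know of no earlier bound on the order that covers all methods based on (1.1).

Our method combines familiar ideas. Reusing old Hessian information goes back to Shamanskii [21] and Brent [3]; see also [10]. Estimating a Hessian from random curvature measurements appears in [19]. Error recurrences like ours are classical for secant methods [20], and $1.3247\ldots$ is also the order of successive parabolic interpolation in one variable [18].

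Maximal orders for function and derivative evaluations are studied in [4, 7, 22]. Random quadratics and linear systems have been used for lower bounds on matrix-vector products [2, 8]. Our differentiation argument in Lemma 5.4 is modelled on a lemma of Flanders [12] about spaces of matrices of bounded rank. Lemma 5.5 adapts the usual passage from a dense graph to a subgraph of large minimum degree.

### 2.2. Subspace methods and their order

A *method* starts at $x_0=0$. At iteration $k$ it selects $x_k\in\mathbb R^n$ and receives $P_k$ and the whole function (1.1). Its choices are measurable functions of the earlier answers and of a random seed. We distinguish two kinds of method.

- In a *Gaussian method*, $P_k$ has independent $\mathrm N(0,1/s)$ entries and is drawn after $x_k$ is selected.
- In an *adaptive method*, the method selects $P_k\in\mathbb R^{s\times n}$ as well.

No other information is available. In particular, the model omits the scalar $\|g_k\|$, which RS-RNM uses to set $\eta_k$.

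A run has *order at least* $\rho$ if $\liminf_k(\log^+(1/e_k))^{1/k}\ge\rho$. It has *order at most* $\rho$ if the corresponding $\limsup$ is at most $\rho$.

Let $\mathcal C_r$ be the class of $C^2$ functions with $\frac12I\preceq\nabla^2f\preceq2I$, a 1-Lipschitz Hessian, and $\|\bar x\|\le r$. We define $\rho_{\rm G}(n,s)$ as the supremum of those $\rho$ for which there are $r>0$ and a Gaussian method that has order at least $\rho$, with positive probability, on every $f\in\mathcal C_r$. The same definition for adaptive methods gives $\rho_{\rm A}(n,s)\ge\rho_{\rm G}(n,s)$.

If a Gaussian method always takes $x_{k+1}\in F_k$, then $e_{k+1}\ge\operatorname{dist}(\bar x,F_k)$. For $\bar x\neq x_0$, the ratios $\operatorname{dist}(\bar x,F_k)/e_k$ are i.i.d. with integrable logarithm. Such a method is therefore at best linear, so a faster one must leave the current flat.

### 2.3. Properties of Gaussian vectors

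The first lemma is standard. It follows by induction from the independence of orthogonal components of a Gaussian vector.

**Lemma 2.1.** *Let $G$ be a standard Gaussian vector in a Euclidean space. Suppose that we observe $L_0G,\dots,L_{k-1}G$, where each linear map $L_j$ depends measurably on the earlier observations. Let $V=\bigcap_j\ker L_j$. Given the observations, $G$ is distributed as $\bar G+\Pi_V\Xi$, where $\bar G=\Pi_{V^\perp}G$ is known and $\Xi$ is standard Gaussian.*

We use the following facts about semialgebraic sets and maps [1, 11].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
- A semialgebraic family of non-empty sets has a semialgebraic selection.
- A semialgebraic map is differentiable outside a null set.
- The members of a semialgebraic family of subsets of $\mathbb R$ have a uniformly bounded number of components.
- A real semialgebraic function satisfies a non-trivial polynomial equation. In one variable it grows at most polynomially at infinity.

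**Lemma 2.2.** *Let $\xi$ be an almost surely positive semialgebraic function of a standard Gaussian vector. If every $\xi_k$ has the law of $\xi$, then $(\log\xi_k)/k\to0$ almost surely. In particular, $1\lesssim\xi_k\lesssim1$.*

*Proof.* Almost surely $\sum_{j=0}^{l}a_j\xi^j=0$, for polynomials $a_j$ with $a_0,a_l\not\equiv0$. Hence $\xi\le1+\sum_j|a_j/a_l|$ and $1/\xi\le1+\sum_j|a_j/a_0|$. For a non-zero polynomial $a$, the function $\log|a|$ is integrable for the Gaussian measure, so $\mathbb E|\log\xi|<\infty$. The Borel–Cantelli lemma gives the claim. ∎

The next lemma says that a semialgebraic map is rarely much smaller than its derivative, uniformly in parameters.

**Lemma 2.3.** *Let $\Phi(\pi,\xi)$ be a vector-valued semialgebraic map, with $\xi\in\mathbb R^\nu$. There is a constant $C$ such that, for every $\pi$, every $\Lambda>0$ and standard Gaussian $\Xi$,*

$$\operatorname{Prob}\big[\|\mathrm D_\xi\Phi(\pi,\Xi)\|>\Lambda\|\Phi(\pi,\Xi)\|\big]\le C/\Lambda .$$

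*Proof.* On this event, some entry satisfies $|\partial_j\Phi_i|>\Lambda|\Phi_i|/\sqrt\nu$. By Fubini's theorem, with the other coordinates treated as parameters, it suffices to consider a scalar function of one variable.

The zeros of $\Phi$ at which $\Phi'\ne0$ are isolated. The set where $\Phi\neq0$ and $|\Phi'|>\Lambda|\Phi|$ has at most $C_1$ components, uniformly in $(\pi,\Lambda)$. We bound their lengths.

For $\lambda>0$, consider all $\pi$ and all intervals $[t_0,t_1]$ on which $\Phi(\pi,\cdot)$ is differentiable, non-zero, and satisfies $(t_1-t_0)|\Phi'|\ge\lambda|\Phi|$. If there are any, let $\psi(\lambda)$ be the infimum of the ratio of the larger to the smaller endpoint value of $|\Phi|$. The mean value theorem for $\log|\Phi|$ gives $\psi(\lambda)\ge e^\lambda$. Since $\psi$ is semialgebraic, its domain must be bounded, say by $C_2$. Each component therefore has length at most $C_2/\Lambda$. ∎

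## 3. Randomized subspace windowed Newton method

The method fits a Hessian to the last $q$ sketched Hessians and a minimizer to the last $p$ sketched gradients, where

$$p=\Big\lceil\frac ns\Big\rceil,\qquad q=\begin{cases}3&\text{if }3s\ge2n-1,\\ 4&\text{if }2s\ge n\text{ and }3s<2n-1,\\ \Big\lceil\dfrac{n(n+1)}{s(s+1)}\Big\rceil&\text{if }2s<n.\end{cases} \tag{3.1}$$

In all cases $p\le q$.

**Algorithm 3.1.** Given $x_0$, repeat the following for $k=0,1,2,\dots$

1. If $k<q$, set $x_k=x_0$. Otherwise compute the minimum-norm solutions
$$B_k=\operatorname*{arg\,min}_{B\in\mathbb S^n}\sum_{j=k-q}^{k-1}\|P_jBP_j^\top-P_jH_jP_j^\top\|_F^2,\qquad x_k=\operatorname*{arg\,min}_{x\in\mathbb R^n}\sum_{j=k-p}^{k-1}\|P_jg_j+P_jB_k(x-x_j)\|^2 .$$
2. Draw a Gaussian matrix $P_k$, and evaluate $P_kg_k$ and $P_kH_kP_k^\top$.

An iteration needs far more arithmetic than one of RS-RNM. The purpose of the algorithm is to show what the sketched derivatives make possible.

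To see that $q$ sketches determine a symmetric matrix, we use a result of Carlini, Catalisano and Geramita [5, Proposition 3.1]: *if $2s\le n$ and $qs(s+1)\ge n(n+1)$, then no non-zero quadratic form on $\mathbb C^n$ vanishes on $q$ generic $s$-dimensional subspaces.*

**Lemma 3.2.** *The maps $\mathcal A_k:B\mapsto(P_jBP_j^\top)_{k-q\le j<k}$ on $\mathbb S^n$ and $\mathcal P_k:v\mapsto(P_jv)_{k-p\le j<k}$ on $\mathbb R^n$ are almost surely injective.*

*Proof.* For $\mathcal P_k$ this follows from $ps\ge n$. Injectivity of $\mathcal A_k$ means that some minor is non-zero. It therefore suffices to exhibit one configuration, possibly complex, of $q$ subspaces of dimension at most $s$ on which no non-zero form vanishes. For $2s<n$ this is the cited result.

Let $q=4$. The cited result gives four subspaces of dimension $\lceil n/2\rceil\le s$ in $\mathbb C^{2\lceil n/2\rceil}$. Take their images under a linear surjection onto $\mathbb C^n$.

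Let $q=3$ and $c=n-s$. Write $\mathbb R^n=E_0\oplus E_1\oplus E_2\oplus E_3\oplus\mathbb R^2$, with $\dim E_0=n+1-3c\ge0$ and $\dim E_i=c-1$ for $i=1,2,3$. Take distinct lines $l_1,l_2,l_3\subset\mathbb R^2$ and the three $s$-dimensional subspaces $l_i\oplus\bigoplus_{j\ne i}E_j$. A symmetric bilinear form that vanishes on all three vanishes on every $E_i\times E_j$. It vanishes on $E_j\times\mathbb R^2$ because two of the lines span the plane. It vanishes on $\mathbb R^2\times\mathbb R^2$ because it vanishes on three lines. ∎

## 4. Local super-linear convergence

Let $\rho(p,q)$ denote the unique root $\rho>1$ of

$$\rho^{-p}+\rho^{-q}=1 .$$

In this section $f$ need not be convex.

**Assumption 4.1.** We have $\nabla f(\bar x)=0$ and $\bar H:=\nabla^2f(\bar x)\succeq\mu I$ with $\mu>0$, and $\nabla^2f$ is $L_H$-Lipschitz on $B(\bar x,r_0)$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, and let $\rho=\rho(p,q)$ with $p,q$ from (3.1). For every $\eta>0$ there is $r>0$, depending only on $n,s,\mu,L_H,r_0,\eta$, with the following property. If $e_0\le r$, then with probability at least $1-\eta$ Algorithm 3.1 satisfies $e_k\le r_02^{-\rho^k}$ for all $k$.*

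*Proof.* For $k\ge q$, put

$$\xi_k=1+\sqrt n\,\|\mathcal A_k^+\|\sum_{j=k-q}^{k-1}\|P_j\|^2+\|\mathcal P_k^+\|\sum_{j=k-p}^{k-1}\|P_j\|,$$

where $^+$ denotes the pseudo-inverse. By Lemma 2.2, there is a deterministic $\Gamma\ge1/r_0$ such that, with probability at least $1-\eta$, we have $4\xi_k^2L_H/\mu\le\Gamma2^k$ for all $k\ge q$. On this event we prove by induction that

$$e_k\le b_k:=\Gamma^{-1}2^{-k-p-q-\rho^k}.$$

Taking $r=b_{q-1}$ gives the claim for $k<q$.

Let $k\ge q$. By Lemma 3.2, $B_k-\bar H=\mathcal A_k^+\big(P_j(H_j-\bar H)P_j^\top\big)_j$. Hence

$$\|B_k-\bar H\|\le\xi_kL_Hb_{k-q}\le\mu/2 .$$

In particular $B_k\succeq\frac\mu2I$, and

$$B_k(x_k-\bar x)=-\mathcal P_k^+\big(P_j(g_j-B_k(x_j-\bar x))\big)_j .$$

For $k-p\le j<k$,

$$\|g_j-B_k(x_j-\bar x)\|\le\tfrac12L_He_j^2+\|B_k-\bar H\|e_j\le2\xi_kL_Hb_{k-q}b_{k-p}.$$

It follows that $e_k\le\Gamma2^kb_{k-q}b_{k-p}=b_k$, because $\rho^{k-p}+\rho^{k-q}=\rho^k$. ∎

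## 5. Impossibility of a higher order

Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that equals 1 on $B(0,1/2)$ and vanishes outside $B(0,1)$. We write $\chi Q$ for the function $x\mapsto\chi(x)Q[x]$. Our hard functions are obtained by adding rescaled copies of such bumps to $\frac12\|x\|^2$.

### 5.1. Exact orders for large Gaussian subspaces

In this subsection, $\bar q$ is either 3, with $s<n$ arbitrary, or 4, in which case we require $n/2\le s\le2n/3-1$. Put

$$d_k=\operatorname{dist}(\bar x,F_k),\qquad D_k=\min\{1,d_0,\dots,d_k\}.$$

Since $S_k$ is uniformly distributed and independent of $x_k-\bar x$, Lemma 2.2 gives

$$d_k\gtrsim e_k. \tag{5.1}$$

We first construct a quadratic that the last $\bar q-1$ iterations cannot see, but whose gradient at $\bar x$ is not small.

**Lemma 5.1.** *Let a Gaussian method be run on a fixed $f\in\mathcal C_r$. For $k\ge\bar q$ there are non-zero quadratic polynomials $\varphi_k$ that vanish on $F_{k-\bar q+1},\dots,F_{k-1}$, are constructed from these flats and auxiliary random variables only, and satisfy:*

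(a) $\|\nabla^2\varphi_k\|\lesssim1$;

(b) $|\varphi_k(x)|\lesssim\|\nabla\varphi_k(x)\|\operatorname{dist}(x,F_{k-\bar q+1}\cup F_{k-\bar q+2})$, *uniformly in $x$;*

(c) $\|\nabla\varphi_k(\bar x)\|\gtrsim D_{k-2}$.

*Proof.* Write $F^j=y^j+S^j$ for $F_{k-\bar q+j}$, where $y^j=x_{k-\bar q+j}$.

*Case $\bar q=3$.* For $j=1,2$, choose $u_j$ uniformly on the unit sphere of $(S^j)^\perp$. Set

$$\alpha(x)=u_1^\top(x-y^1),\qquad\beta(x)=u_2^\top(x-y^2),\qquad\varphi_k=\alpha\beta .$$

Property (a) is clear. The vectors $u_1,u_2$ are independent and uniform on the unit sphere of $\mathbb R^n$, so $\sigma_{\min}([u_1\ u_2])\gtrsim1$ by Lemma 2.2. Therefore $\|\nabla\varphi_k\|\gtrsim\max\{|\alpha|,|\beta|\}$. This gives (b), because $\min\{|\alpha(x)|,|\beta(x)|\}\le\operatorname{dist}(x,F^1\cup F^2)$. Finally, $u_1$ is independent of $y^1=x_{k-2}$. Hence $|\alpha(\bar x)|\gtrsim e_{k-2}\ge D_{k-2}$, which gives (c).

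*Case $\bar q=4$.* With $c=n-s$, the restrictions on $s$ read $2c\le n\le3c-3$, so $c\ge3$. Almost surely the sum $Y=(S^1)^\perp\oplus(S^2)^\perp$ is direct, and $\dim(Y\cap(S^3)^\perp)\ge3c-n\ge3$.

Let the rows of $U\in\mathbb R^{3\times n}$ be a uniformly random orthonormal triple in $Y\cap(S^3)^\perp$. By rotation invariance of $S^3$, given $F^1$ and $F^2$ they form a uniformly random orthonormal triple in $Y$. Write $U=U_1+U_2$, with the rows of $U_j$ in $(S^j)^\perp$. Since $c\ge3$, the matrix $[U_1^\top\ U_2^\top]$ has rank 6 almost surely. By Lemma 2.2, its singular values and their inverses are $\lesssim1$.

Set $\alpha(x)=U_1(x-y^1)$ and $\beta(x)=U_2(x-y^2)$. The sum $\alpha+\beta$ is constant on $F^3$. Choose a unit vector $\omega\in\mathbb R^3$ of which this constant is a multiple, and put

$$\varphi_k=\det[\alpha\ \ \beta\ \ \omega].$$

This polynomial vanishes on $F^1$, $F^2$ and $F^3$, and it satisfies (a). Moreover,

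$$\nabla\varphi_k=U_1^\top(\beta\times\omega)+U_2^\top(\omega\times\alpha),\qquad|\varphi_k|\le\|\alpha\times\omega\|\,\|\beta\times\omega\| .$$

Thus $\|\nabla\varphi_k\|\gtrsim\|\alpha\times\omega\|+\|\beta\times\omega\|$, and (b) follows as before. Some unit vector $t\in\mathbb R^2$ satisfies $[\alpha\ \beta]t\perp\omega$, so we also have $\|\nabla\varphi_k\|\gtrsim\sigma_{\min}([\alpha\ \beta])$.

For (c) we may assume $D_{k-2}>0$. Since $S^1+S^2=\mathbb R^n$ and $S^1\cap S^2=Y^\perp$, there are vectors

$$v_1\in Y\cap S^2\cap(\bar x-y^1+S^1),\qquad v_2\in Y\cap S^1\cap(\bar x-y^2+S^2).$$

They satisfy $[\alpha(\bar x)\ \beta(\bar x)]=U[v_1\ v_2]$. Also,

$$\|t_1v_1+t_2v_2\|\ge\operatorname{dist}(t_1v_1+t_2v_2,S^j)=|t_j|\operatorname{dist}(\bar x,F^j),\qquad j=1,2,$$

so $\sigma_{\min}([v_1\ v_2])\ge D_{k-2}/\sqrt2$. The plane spanned by $v_1,v_2$ is determined by $F^1$, $F^2$ and $\bar x$. The restriction of $U$ to this plane therefore has the law of a $3\times2$ corner of a Haar orthogonal matrix of size $2c$. Its smallest singular value is $\gtrsim1$ by Lemma 2.2, which proves (c). ∎

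**Theorem 5.2.** *Let $\bar q=3$, or let $\bar q=4$ and $n/2\le s\le2n/3-1$. For every Gaussian method, every $r>0$ and every $\rho>\rho(2,\bar q)$, there is $f\in\mathcal C_r$ on which the method almost surely has order at most $\rho$.*

*Proof.* We may assume $r\le1/2$. By prepending iterations whose answers are ignored, we may also assume $x_0=\dots=x_{\bar q-1}=0$. Choose $\varepsilon>0$ with $\rho^{-2}+(1+\varepsilon)\rho^{-\bar q}<1$.

*Step 1: a random function.* Let $h_i=2^{-i}$, and let $\mathcal W_i$ be the set of points of $(h_i/n)\mathbb Z^n$ in $B(0,2)$. Take independent standard Gaussian elements $G_{i,w}$ of $\mathbb S^N$, and define

$$f(x)=\frac12\|x\|^2+\kappa\sum_{i\ge0}\ \sum_{w\in\mathcal W_i}h_i^{3+\varepsilon}(\chi G_{i,w})\Big(\frac{x-w}{h_i}\Big).$$

The supports at each level have bounded overlap. The derivatives of the added term up to order three are therefore bounded by $C(n)\kappa Z$, where $Z=\sum_ih_i^\varepsilon\max_w\|G_{i,w}\|_F$. The expected maximum at level $i$ is $O(\sqrt{i+1})$, so $Z<\infty$ almost surely.

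For small $\kappa>0$, the event $\{f\in\mathcal C_r\}$ thus has positive probability. The vector $\nabla f(0)$ is a non-degenerate Gaussian, so $\bar x\ne0$ and $D_{\bar q-1}>0$ almost surely on this event.

*Step 2: the gradient at $x_k$ is not small.* For $k\ge\bar q$, let

$$R_k=\min\{1,\operatorname{dist}(x_k,F_0\cup\dots\cup F_{k-\bar q})\}.$$

Consider those $k$ for which $\|x_k\|\le1$ and $R_k>0$. Select $i$ with $R_k/4<h_i\le R_k/2$, and $w\in\mathcal W_i$ with $\|x_k-w\|<h_i/2$. Every point of $B(w,h_i)$ is at distance less than $R_k$ from $x_k$, so this ball misses $F_0,\dots,F_{k-\bar q}$.

We define a polynomial $\psi_k$ as follows.

- If $\operatorname{dist}(x_k,F_{k-\bar q+1}\cup F_{k-\bar q+2})\le R_k$, let $\psi_k=\varphi_k$.
- Otherwise, at most the flat $F_{k-1}$ meets the ball. Let $\psi_k$ be an affine function with unit gradient that vanishes on $F_{k-1}\cap B(w,h_i)$ and at some point of the ball.

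In both cases $\psi_k$ vanishes on $F_j\cap B(w,h_i)$ for every $j<k$. Let $Q_k\in\mathbb S^N$ represent the polynomial $y\mapsto\psi_k(w+h_iy)$.

Fix a pair $(i,w)$, and condition on all random variables except $G_{i,w}$. The answers are then affine in $G_{i,w}$, so Lemma 2.1 applies to the first $k$ of them. These answers determine whether $(i,w)$ is the selected pair. If it is, then $Q_k$ lies in the unobserved subspace $V$. Hence, conditionally, $g_k$ is the sum of two independent terms, one of which is a standard normal multiple of

$$v_k=\kappa h_i^{3+\varepsilon}\,\nabla\psi_k(x_k)/\|Q_k\|_F .$$

The conditional probability that $\|g_k\|<t\|v_k\|$ is therefore at most $t$. Summing over the disjoint events that the different pairs are selected gives the same bound unconditionally. By the Borel–Cantelli lemma, $\|g_k\|\gtrsim\|v_k\|$.

From now on we work on the event $\{f\in\mathcal C_r\}$. Expanding $\psi_k$ at $x_k$ and using Lemma 5.1(a) and (b) gives

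$$\|Q_k\|_F\lesssim R_k\|\nabla\psi_k(x_k)\|+R_k^2 .$$

Since $\|g_k\|\le2e_k$, we obtain

$$e_k\gtrsim R_k^{1+\varepsilon}\min\{R_k,\|\nabla\psi_k(x_k)\|\}. \tag{5.2}$$

*Step 3: the recurrence.* Suppose first that $e_k\ge D_{k-2}/2$ or $\|\nabla^2\varphi_k\|e_k\ge\frac12\|\nabla\varphi_k(\bar x)\|$. Then $e_k\gtrsim D_{k-2}$ by Lemma 5.1(a) and (c).

Otherwise $\|x_k\|\le1$, $R_k\ge D_{k-\bar q}/2>0$ and $\|\nabla\psi_k(x_k)\|\gtrsim D_{k-2}$, so (5.2) applies. In either case, (5.1) yields

$$d_k\gtrsim D_{k-\bar q}^{1+\varepsilon}D_{k-2}.$$

Thus the numbers $a_k=-\log D_k$ are finite, and for some almost surely finite $\Gamma$,

$$a_k\le\max\{a_{k-1},\ a_{k-2}+(1+\varepsilon)a_{k-\bar q}+\Gamma k\}.$$

By the choice of $\varepsilon$, induction gives $a_k=O(\rho^k)$. Since $e_k\ge D_k$, the order is at most $\rho$ almost surely on $\{f\in\mathcal C_r\}$. The function is independent of the sketches and the seed, so Fubini's theorem provides a deterministic $f$ with the same property. ∎

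**Corollary 5.3.** *For all $s<n$ we have $\rho_{\rm G}(n,s)\le\rho(2,3)$. Moreover,*

$$\rho_{\rm G}(n,s)=\begin{cases}\rho(2,3)=1.3247\ldots&\text{if }(2n-1)/3\le s<n,\\ \rho(2,4)=1.2720\ldots&\text{if }n/2\le s\le2n/3-1.\end{cases}$$

*Proof.* Theorem 5.2 gives the upper bounds. In the two ranges, (3.1) gives $(p,q)=(2,3)$ and $(2,4)$, so Theorem 4.2 shows that they are attained. ∎

### 5.2. Small subspaces chosen adaptively

The preceding proof uses the independence of $S_k$ from the past. For adaptive methods we need another argument. We begin with the quadratic function

$$x\mapsto\tfrac12x^\top Ax+\delta\,G[x],\qquad A\in\mathbb S^n,\quad G\in\mathbb S^N,\quad\delta>0. \tag{5.3}$$

When its Hessian $H$ is positive definite, let $z$ be its minimizer and let $M=\operatorname{diag}(H^{-1},0)\in\mathbb S^N$. Differentiating the optimality condition with respect to $G$ in a direction $Q$ gives

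$$\partial_Q\hat z=-\delta MQ\hat z. \tag{5.4}$$

For subspaces $V\subset\mathbb S^N$ and $W\subset\mathbb R^N$, define

$$\mathcal E(V)=\{Q\hat z:Q\in V,\ \|Q\|_F\le1\},\qquad V_W=\{Q\in V:\Pi_WQ\Pi_W=0\}.$$

If $V$ is the unobserved subspace for $G$, then by (5.4) the ellipsoid $\mathcal E(V)$ measures the remaining uncertainty about $z$. Further observations on flats with $\hat F\subset W$ leave at least $V_W$ unobserved. The next lemma limits their effect. It holds for all $W$ simultaneously, so $W$ may depend on $G$.

**Lemma 5.4.** *Fix $A,\delta,\bar G,V$ and $\Lambda>0$, and let $G=\bar G+\Pi_V\Xi$ with $\Xi$ standard Gaussian. Outside an event of probability at most $C(n)/\Lambda$, the following holds whenever $H\succ0$:*

$$\frac\delta\Lambda\,QM\,\mathcal E(V)\subset\mathcal E(V_W)$$

*for every subspace $W$ and every $Q\in V$ with $\|Q\|_F\le1$, $QW=0$ and $Q\hat z=0$.*

*Proof.* Write $u\odot v=(uv^\top+vu^\top)/2$. The support function of $\mathcal E(V_W)$ is $u\mapsto\|\Pi_{V_W}(u\odot\hat z)\|_F$. If the conclusion fails, there are $W$ and $Q$ as in the statement, a vector $u$, and $Q'\in V$ with $\|Q'\|_F\le1$, such that

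$$\delta\,u^\top QMQ'\hat z>\Lambda\|\Phi\|_F,\qquad\Phi:=\Pi_{V_W}(u\odot\hat z). \tag{5.5}$$

We have $V_W^\perp=V^\perp+\{\Pi_WX\Pi_W:X\in\mathbb S^N\}$. Hence there is also $X\in\mathbb S^N$ with

$$u\odot\hat z-\Pi_WX\Pi_W-\Phi\in V^\perp. \tag{5.6}$$

The failure set is semialgebraic in $\Xi$ and $\pi=(A,\delta,\bar G,\Pi_V,\Lambda)$. On it, select $u,\Pi_W,X,\Phi$ as semialgebraic functions of $(\pi,\Xi)$, and set them to zero elsewhere. For fixed $\pi$, they are differentiable at almost every $\Xi$, and (5.6) holds throughout the open set where $H\succ0$.

At a failure point where they are differentiable, differentiate (5.6) in the direction $Q'$, and take the inner product with the fixed matrix $Q\in V$. The term containing the derivative of $u$ vanishes because $Q\hat z=0$. Each of the three terms in the derivative of $\Pi_WX\Pi_W$ has an undifferentiated outer factor $\Pi_W$. These terms vanish because $Q\Pi_W=\Pi_WQ=0$. By (5.4), what remains is

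$$\langle Q,\partial_{Q'}\Phi\rangle=-\delta\,u^\top QMQ'\hat z .$$

Together with (5.5), this gives $\|\mathrm D\Phi\|>\Lambda\|\Phi\|_F$. Lemma 2.3 bounds the probability of that event. ∎

We will iterate this inclusion, so we need to know that the resulting products of matrices do not degenerate.

**Lemma 5.5.** *Let $\ell>0$, and let $K\subset\mathbb S^n$ be a subspace with $\dim K\ge\ell n$. Let $K_1,\dots,K_J\subset K$ be subspaces of codimension at most $\ell^2/4$ in $K$. Then the ranges of the products $Q_J\cdots Q_1$, with $Q_j\in K_j$, span a space of dimension at least $\ell/2$.*

*Proof.* For a subspace $R\subset\mathbb R^n$, let $K(R)$ consist of the matrices in $K$ with range in $R$. Choose $R\ne0$ of least dimension such that $\dim K(R)\ge\ell\dim R$. Since $\dim K(R)\le(\dim R)^2$, we have $\dim R\ge\ell$.

Let $E\subset R$ be a non-zero subspace. By symmetry, the restriction map $Q\mapsto Q|_E$ on $K(R)$ has kernel $K(R\cap E^\perp)$. By minimality of $R$, this kernel has dimension at most $\ell(\dim R-\dim E)$. The image therefore has dimension at least $\ell\dim E$.

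Put $E_0=R$, and let $E_j\subset R$ be the span of $(K_j\cap K(R))E_{j-1}$. The restrictions to $E_{j-1}$ of the matrices in $K_j\cap K(R)$ are linear maps from $E_{j-1}$ to $E_j$. Hence

$$\dim E_{j-1}\cdot\dim E_j\ge\ell\dim E_{j-1}-\ell^2/4 .$$

So $\dim E_{j-1}\ge\ell/2$ implies $\dim E_j\ge\ell/2$, and the claim follows by induction. ∎

We now group the iterations into batches of size $b$. Each batch gains at most one power of $\delta$, as long as enough of $G$ is unobserved.

**Proposition 5.6.** *Let $b,T\ge1$ be integers, $J=\lceil T/b\rceil$ and $\ell=2\sqrt{N(b(s+1)+1)}$. Assume that*

$$T\binom{s+2}2+(\ell+1)N\le\binom{n+2}2. \tag{5.7}$$

*For every $\eta>0$ there is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $\frac12I\preceq A\preceq2I$, and let any deterministic adaptive method, with any starting point, be run on (5.3) with standard Gaussian $G$. Then, with probability at least $1-\eta$, we have $H\succ0$ and*

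$$\operatorname{dist}(z,F_k)>\delta^{J+2}\qquad\text{for }0\le k\le T .$$

*Proof.* For small $\delta$, we have $\frac14I\preceq H\preceq3I$ with probability at least $1-\eta/2$. We argue on this event.

Let $k_j=\min\{jb,T\}$. Let $V_j$ be the space of quadratics that vanish on all $F_i$ with $i<k_j$, and let $W_j=\sum_{k_{j-1}\le i<k_j}\hat F_i$. Then $\dim W_j\le b(s+1)$ and $V_j\supset(V_{j-1})_{W_j}$.

Let $K$ consist of the matrices in $V_J$ whose last column is zero, and let

$$K_j=\{Q\in K:QW_j=0,\ Q\hat z=0\}.$$

Each flat imposes at most $\binom{s+2}2$ linear conditions, so (5.7) gives $\dim K\ge\ell n$. The codimension of $K_j$ in $K$ is at most $N(b(s+1)+1)=\ell^2/4$.

For each $j$, condition on the first $k_{j-1}$ answers and apply Lemmas 2.1 and 5.4. Outside an event of probability $JC(n)/\Lambda$, we obtain

$$\frac\delta\Lambda\,Q_jM\,\mathcal E(V_{j-1})\subset\mathcal E(V_j)\qquad\text{for }1\le j\le J,\quad Q_j\in K_j,\quad\|Q_j\|_F\le1. \tag{5.8}$$

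Since $V_0=\mathbb S^N$ and $\|\hat z\|\ge1$, the set $\mathcal E(V_0)$ contains the ball of radius $1/2$.

The first $T$ answers determine $F_0,\dots,F_T$. Condition on them, and apply Lemmas 2.1 and 2.3 to $\Pi_{\hat F_k^\perp}\hat z$, whose norm is at most $\operatorname{dist}(z,F_k)$. By (5.4), outside an event of probability $(T+1)C(n)/\Lambda$,

$$\delta\|\Pi_{\hat F_k^\perp}Mv\|\le\Lambda\operatorname{dist}(z,F_k)\qquad\text{for }v\in\mathcal E(V_J),\quad k\le T .$$

Fix $\Lambda$ so that the last two failure probabilities sum to at most $\eta/2$. Combining this inequality with (5.8) gives

$$\operatorname{dist}(z,F_k)\ge\frac12\Big(\frac\delta\Lambda\Big)^{J+1}\max_{Q_j\in K_j,\ \|Q_j\|_F\le1}\big\|\Pi_{\hat F_k^\perp}MQ_JM\cdots Q_1M\big\|. \tag{5.9}$$

View $K$ as a subspace of $\mathbb S^n$, and apply Lemma 5.5 to $H^{-1/2}KH^{-1/2}$ and its subspaces $H^{-1/2}K_jH^{-1/2}$. The ranges of the products $MQ_JM\cdots Q_1M$ span a space of dimension at least $\ell/2>s+1\ge\dim\hat F_k$. The maximum in (5.9) is therefore positive.

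This reasoning applies to every tuple $(H,K,K_1,\dots,K_J,\hat F_k)$ that satisfies the stated eigenvalue bounds, inclusions and dimension bounds. Such tuples form a compact set, on which the maximum is continuous. It is thus at least a positive constant depending only on $n,s,b,T$. For small $\delta$, the right-hand side of (5.9) exceeds $\delta^{J+2}$. ∎

To obtain a bound on the order, we place infinitely many such quadratics in nested balls.

**Theorem 5.7.** *There are absolute constants $m_0$ and $C$ such that the following holds when $m:=(n+1)/(s+1)\ge m_0$. For every adaptive method and every $r>0$, there is $f\in\mathcal C_r$ on which the method almost surely has order at most $\bar\rho$, where*

$$\log\bar\rho=\frac{(s+1)(s+2)}{(n+1)(n+2)}\big(\log m+2\log\log m+C\big).$$

*Proof.* *Step 1: parameters.* Let $\theta=\binom{n+2}2/\binom{s+2}2\le m^2$, and take

$$b=\lfloor m/\log^2m\rfloor,\qquad T=\lfloor(1-6/\log m)\theta\rfloor .$$

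For large $m$ we have $b,T\ge1$ and $\ell+1\le3N/\log m$, so (5.7) holds. Also $J\le2m\log^2m+1$. For a suitable $C$, this gives $(2J+5)^{1/(T+1)}\le\bar\rho$.

*Step 2: a random function.* Let $h_1>0$ be small and $h_{i+1}=h_i^{2J+5}$. Take independent standard Gaussian $G_i\in\mathbb S^N$. Let $\tilde G_i=G_i$ if $\|G_i\|_F\le h_i^{-1/2}$, and $\tilde G_i=0$ otherwise. Starting from $f_0(x)=\frac12\|x\|^2$ and $z_0=0$, define

$$f_i(x)=f_{i-1}(x)+h_i^4(\chi\tilde G_i)\Big(\frac{x-z_{i-1}}{h_i}\Big),\qquad z_i=\operatorname*{arg\,min}f_i,\qquad\mathcal B_i=B(z_{i-1},h_i).$$

For $j\le3$, the $j$-th derivative of the added term is at most $C(n)h_i^{7/2-j}$. If $h_1$ is small enough, then all $f_i$ and their limit $f$ belong to $\mathcal C_r$, and $\|z_i-z_{i-1}\|\le2C(n)h_i^{5/2}$. Consequently

$$\bar x\in\mathcal B_{i+1}\subset B(z_{i-1},h_i/2).$$

It follows that $f_i$ is quadratic on $\mathcal B_{i+1}$, and that $f=f_i$ outside $\mathcal B_{i+1}$.

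*Step 3: the time spent at each level.* Let $\tau_i$ be the first $k$ such that $F_k$ meets $\mathcal B_i$, with $\tau_i=\infty$ if there is none. All answers before iteration $\tau_i$ agree with those for $f_{i-1}$. Hence $\tau_i$ and $F_0,\dots,F_{\tau_i}$ depend only on the seed and on $G_1,\dots,G_{i-1}$. Condition on these variables, and suppose that $\tau_i<\infty$.

Use the coordinates $y=(x-z_{i-1})/h_i$. If $\tilde G_i=G_i$, then on $\|y\|\le1/2$ the function $h_i^{-2}f_i$ equals (5.3) up to a constant, with

$$A=\nabla^2f_{i-1}(z_{i-1}),\qquad\delta=h_i^2,\qquad G=G_i .$$

In that case the restriction of $f_i$ to any flat can be computed from the restriction of (5.3) to that flat. The run on $f_i$ from iteration $\tau_i$ onward is then reproduced by a deterministic adaptive method for (5.3).

The runs on $f$ and $f_i$ select the same flats up to and including iteration $\tau_{i+1}$, and $h_i\delta^{J+2}=h_{i+1}$. By Proposition 5.6, and since $\operatorname{Prob}[\tilde G_i\ne G_i]\to0$, the conditional probability that $\tau_{i+1}\le\tau_i+T$ is at most a deterministic number $\eta_i\to0$.

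By the strong law for bounded martingale differences, the indices $i$ at which this happens have density zero almost surely. Hence $\liminf_i\tau_i/i\ge T+1$.

For a given $k$, let $i$ be the least index with $\tau_i>k$. Then $i\le(1+o(1))k/(T+1)$. Moreover $x_k\notin\mathcal B_i$, so $e_k\ge h_i/2$ and $\log^+(1/e_k)=O((2J+5)^i)$. The order is therefore at most $(2J+5)^{1/(T+1)}$ almost surely. Fubini's theorem provides a deterministic $f$. ∎

**Corollary 5.8.** *As $n/s\to\infty$, uniformly in $s\ge1$,*

$$(1-o(1))\frac{s(s+1)}{n^2}\log\frac ns\le\rho_{\rm G}(n,s)-1\le\rho_{\rm A}(n,s)-1\le(1+o(1))\frac{(s+1)(s+2)}{n^2}\log\frac ns .$$

*If also $s\to\infty$, both optimal orders equal $1+(1+o(1))(s/n)^2\log(n/s)$.*

*Proof.* Theorem 5.7 gives the last inequality. For the first, put $\lambda=q\log\rho(p,q)$. Then $e^{-\lambda}=1-e^{-\lambda p/q}\le\lambda p/q$, so $\lambda e^\lambda\ge q/p\ge m/2$. Thus $\lambda\ge(1-o(1))\log(n/s)$. Theorem 4.2 gives $\rho_{\rm G}-1\ge\lambda/q$, and (3.1) completes the proof. ∎

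### 5.3. The rank deficient case

The impossibility results also apply to the functions of low effective dimension considered in [13, 17]. Let $f(x)=\tilde f(Rx)$, where $R\in\mathbb R^{n'\times n}$ has orthonormal rows, $\tilde f$ is strongly convex with Lipschitz Hessian, and $s<n'$. Measure the error by $\|R(x_k-\bar x)\|$.

The answer (1.1) is the restriction of $\tilde f$ given by the point $Rx_k$ and the matrix $P_kR^\top$. If $P_k$ is Gaussian, this matrix is Gaussian and independent of $P_k(I-R^\top R)$. A method for $f$ therefore yields a method of the same kind for $\tilde f$, and Theorems 5.2 and 5.7 hold with $n'$ in place of $n$. In particular, the quadratic rate obtained in [17] for $s\ge n'$ is out of reach as soon as $s=n'-1$: no Gaussian method then has worst-case order above $1.3247\ldots$.

## 6. Conclusions

Near a non-degenerate minimizer, the sketched derivatives used by RS-RNM allow super-linear convergence for every subspace dimension, provided that the method remembers them and may leave the current subspace. For Lipschitz Hessians and Gaussian subspaces, we found the best order exactly for every $s\ge n/2$ except $s=(2n-2)/3$, where our results place it between $1.2720\ldots$ and $1.3247\ldots$. As $n/s\to\infty$, we determined its excess over 1 up to a factor $(1+o(1))(s+2)/s$, for Gaussian and adaptive subspaces alike.

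The exact order for $s<n/2$ remains open, as does the exact order for adaptive subspaces. We also have not determined the best order for smoother function classes, or under the $O(ns)$ memory budget of RS-RNM.

## References

[1] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.

[3] R. P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., 10 (1973), pp. 327–344.

[4] R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), pp. 327–341.

[5] E. Carlini, M. V. Catalisano, and A. V. Geramita, *Subspace arrangements, configurations of linear spaces and the quadrics containing them*, arXiv:0909.3802.

[6] C. Cartis, Z. Shao, and E. Tansley, *Random subspace cubic-regularization methods, with applications to low-rank functions*, arXiv:2501.09734.

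[7] M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[9] M. Dereziński and E. Rebrova, *Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition*, arXiv:2208.09585.

[10] N. Doikov, E. M. Chayti, and M. Jaggi, *Second-order optimization with lazy Hessians*, ICML, 2023.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[12] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc., 37 (1962), pp. 10–16.

[13] T. Fuji, P.-L. Poirion, and A. Takeda, *Theoretical analysis of the randomized subspace regularized Newton method for non-convex optimization*, arXiv:2209.04170.

[14] R. M. Gower, D. Kovalev, F. Lieder, and P. Richtárik, *RSN: Randomized subspace Newton*, arXiv:1905.10874.

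[15] F. Hanzely, N. Doikov, P. Richtárik, and Y. Nesterov, *Stochastic subspace cubic Newton method*, arXiv:2002.09526.

[16] S. Hanzely, *Sketch-and-project meets Newton method: Global $O(k^{-2})$ convergence with low-rank updates*, arXiv:2305.13082.

[17] R. Higuchi, P.-L. Poirion, and A. Takeda, *Improving convergence guarantees of random subspace second-order algorithm for nonconvex optimization*, arXiv:2406.14337.

[18] P. Jarratt, *An iterative method for locating turning points*, Comput. J., 10 (1967), pp. 82–84.

[19] D. Leventhal and A. S. Lewis, *Randomized Hessian estimation and directional search*, Optimization, 60 (2011), pp. 329–345.

[20] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[21] V. E. Shamanskii, *A modification of Newton's method*, Ukrainian Math. J., 19 (1967), pp. 118–122.

[22] H. Woźniakowski, *Maximal stationary iterative methods for the solution of operator equations*, SIAM J. Numer. Anal., 11 (1974), pp. 934–949.
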